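# Geodesic Jamming of a Four-Term PRP Conjugate Gradient Method under a Constant Relative Line Search Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polak–Ribière–Polyak (PRP) formula is valued because it restarts itself after a short step and so avoids jamming. We show that the four-term descent PRP method of Alhawarat et al., which carries a Dai–Liao term of weight $\tau=t+1$, loses this property. The objective is smooth and convex, with a uniformly conditioned Hessian and growth of order $q\ge2$; every $C^3$ strongly convex function qualifies. The starting point is any point whose first search line misses the minimizer, and the line search multiplies the slope by a fixed factor $\rho\in(0,1)$, however small. As $\tau\to\infty$, with $\ln\tau$ kept away from a discrete periodic set, the iterates reach the lowest point of the first line and then follow the geodesic of the level surface tangent to that line. Each later iteration lowers $f$ by $(1+\rho)\|\nabla f\|^2/(2\rho\tau)$ to leading order. The resulting iteration count has the largest order in $\tau$ and in the accuracy that strong Wolfe steps permit. For homogeneous objectives of degree $q>2$, the effect occurs for every fixed $t$. From most starting points near the minimizer, in the sense of logarithmic density, $f(x_k)$ has order $k^{-q/(q-2)}$, while the method without the Dai–Liao term converges linearly.

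**Keywords:** Conjugate gradient method; Inexact line search; Dai–Liao parameter; Jamming; Geodesic flow; Iteration complexity

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

A conjugate gradient method (CGM) starts from a point $x_1$ and generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=1,2,\dots \tag{2}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step length is commonly required to satisfy the strong Wolfe–Powell (SWP) conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{4}$$

where $0<\delta<\sigma<1$. The PRP direction [1,2] is given by $d_1=-g_1$ and

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}. \tag{5}$$

In 1977, Powell [3] observed that the Fletcher–Reeves method can *jam*, taking a long run of short steps almost orthogonal to the gradient. The PRP method escapes, because a short step makes $\beta_k$ small. In 1992, Gilbert and Nocedal [4] formalized this feature as Property (\*).

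In 2001, Dai and Liao [5] added a multiple of $g_{k+1}^Ts_k$, with a parameter $t$, to the conjugate gradient coefficient. In 2006, Zhang, Zhou and Li [6] obtained descent for every line search with the three-term direction

$$d_{k+1}=-g_{k+1}+\beta_kd_k-\frac{g_{k+1}^Td_k}{\|g_k\|^2}\,y_k. \tag{6}$$

Recently, Alhawarat et al. [7] combined the two ideas in the four-term direction

$$d_{k+1}=-g_{k+1}+\Big(\beta_k-t\frac{g_{k+1}^Ts_k}{\|g_k\|^2}\Big)d_k-\frac{g_{k+1}^Td_k}{\|g_k\|^2}(y_k+s_k),\qquad t>0. \tag{7}$$

They proved sufficient descent, verified Property (\*) for a truncated version, and left $t$ free. The terms that distinguish (7) from (6) vanish under exact line searches, and otherwise they make $g_{k+1}^Td_{k+1}$ more negative. We ask what these terms do to the iterates when the line search is slightly, but persistently, inexact.

The answer is that they make jamming an attracting state. For a constant relative line search error and large $t$, outside an exceptional set, we determine the limiting path and the rate of decrease (Theorem 3.2). The iteration count matches an upper bound valid for all SWP steps (Theorems 3.1 and 4.1). At a homogeneous degenerate minimizer, no largeness of $t$ is needed (Corollary 5.1).

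The closest earlier results are of two kinds. The choice of the Dai–Liao parameter and its effect on the search direction matrix have been studied through one-step matrix analysis; see [8,9]. Slow convergence of nonlinear CGMs has been exhibited with a nonstandard first direction [10] or with specially constructed objectives [11,12]. The lower bound below holds for each objective in the class, with the usual first direction. We know of no earlier result of this kind for a PRP-type method.

## 2. The search direction and the line search

We use the notation

$$G_k=\|g_k\|,\quad D_k=\|d_k\|,\quad u_k=d_k/D_k,\quad \ell_k=\|s_k\|,\quad c_k=-g_k^Tu_k,$$

$$\gamma_k=c_k/G_k,\qquad p_k=-g_k^Td_k=c_kD_k,\qquad P_k=p_k/G_k^2 .$$

Thus $\gamma_k$ is the cosine of the angle between $d_k$ and $-g_k$, and $D_k/G_k=P_k/\gamma_k$.

Put $\tau=t+1$. Since $s_k=\alpha_kd_k$, equation (7) can be written as

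$$d_{k+1}=-g_{k+1}+m_kd_k+z_k,\qquad m_k=-\tau\frac{g_{k+1}^Ts_k}{G_k^2},\qquad z_k=\frac{(g_{k+1}^Ty_k)d_k-(g_{k+1}^Td_k)y_k}{G_k^2}. \tag{8}$$

We allow any $\tau\ge0$ in (8), so that $\tau=0$ gives (6). As $g_{k+1}^Tz_k=0$, we recover the descent identity of [7]:

$$p_{k+1}=G_{k+1}^2+\tau\alpha_k\frac{(g_{k+1}^Td_k)^2}{G_k^2}. \tag{9}$$

In particular, $P_k\ge1$.

**Algorithm 1**

**Step 1.** Choose $x_1$ and $\tau$. Set $d_1=-g_1$ and $k=1$.

**Step 2.** If $g_k=0$, stop.

**Step 3.** Find $\alpha_k>0$ satisfying (3) and (4), and compute $x_{k+1}$ by (2).

**Step 4.** Compute $d_{k+1}$ by (8), increase $k$ by one, and return to Step 2.

Our model of a persistent error is the *relaxed line search*

$$g_{k+1}^Td_k=\rho\,g_k^Td_k,\qquad \rho\in(0,1)\text{ fixed}. \tag{10}$$

On a quadratic, this takes $1-\rho$ times the exact step. For convex $f$ we have $f_{k+1}\le f_k+\alpha_kg_{k+1}^Td_k$, so (10) implies (3) and (4) whenever $\delta\le\rho\le\sigma$. For the values used in [7], every $\rho\in[0.01,0.1]$ is admissible. Under (10), equations (8) and (9) become

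$$m_k=\frac{\tau\rho\,\ell_kc_k}{G_k^2},\qquad p_{k+1}=G_{k+1}^2+\rho m_kp_k, \tag{11}$$

$$d_{k+1}=(m_k+\beta_k)d_k-g_{k+1}+\rho P_ky_k. \tag{12}$$

## 3. Convergence analysis of Algorithm 1

We translate the problem so that the minimizer is $0$ and $f(0)=0$.

**Assumption 1**

**A.** The function $f$ is convex and continuously differentiable, $x_1\ne0$, and the level set $\Omega=\{x:f(x)\le f_1\}$ is bounded.

**B.** The function $f$ is $C^3$ near $\Omega\setminus\{0\}$. There are $q\ge2$ and $\mu,L>0$ such that, on $\Omega\setminus\{0\}$,

$$\mu\|x\|^{q-2}I\preceq\nabla^2f(x)\preceq L\|x\|^{q-2}I,\qquad \|\nabla^3f(x)\|\le L\|x\|^{q-3}. \tag{13}$$

Every $C^3$ strongly convex function satisfies this with $q=2$. The function $(x^TAx)^{q/2}$, with $A$ positive definite, satisfies it for any $q\ge2$.

The constants in $O(\cdot)$ and $\asymp$ may depend on $f$, $x_1$, the line search parameters and the number $\eta$ of Section 3.3. They do not depend on $k$, $\tau$ or the accuracy $\varepsilon$. Integrating (13) along rays gives

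$$f(x)\asymp\|x\|^q,\qquad\|\nabla f(x)\|\asymp\|x\|^{q-1}\qquad(x\in\Omega). \tag{14}$$

The slope of $f$ along a descent direction increases continuously and strictly until it reaches zero. Hence (10) defines a unique step, and under (10) the algorithm never stops.

### 3.1 An upper bound for all SWP steps

**Lemma 3.1.** *Under Assumption 1, every step of Algorithm 1 satisfies*

$$\ell_k\asymp\gamma_k\|x_k\|,\qquad\|y_k\|=O(\gamma_kG_k),\qquad\gamma_k^2f_k=O(f_k-f_{k+1}). \tag{15}$$

**Proof.** The segment $[x_k,x_{k+1}]$ lies in $\{f\le f_k\}$, so by (14) its points have norm $O(\|x_k\|)$. Thus $\ell_k=O(\|x_k\|)$ and $\|y_k\|=O(\|x_k\|^{q-2}\ell_k)$. At least a fixed fraction of the segment lies within $\|x_k\|/2$ of $x_k$, so $y_k^Tu_k\asymp\|x_k\|^{q-2}\ell_k$.

By (4), we also have $y_k^Tu_k\asymp c_k\asymp\gamma_k\|x_k\|^{q-1}$. This proves the first two estimates. The third follows from $f_k-f_{k+1}\ge\delta\ell_kc_k$. ■

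Define

$$\mathrm{ITER}(\varepsilon)=\min\{k:f_k\le\varepsilon\},\qquad H(\varepsilon)=\int_\varepsilon^{f_1}v^{2/q-2}\,dv .$$

For $\varepsilon\le f_1/2$, we have $H(\varepsilon)=\ln(f_1/\varepsilon)$ if $q=2$, and $H(\varepsilon)\asymp\varepsilon^{-(q-2)/q}$ if $q>2$.

**Theorem 3.1.** *Let Assumption 1 hold. For all $\tau\ge0$, all SWP steps and all $0<\varepsilon\le f_1/2$,*

$$\mathrm{ITER}(\varepsilon)=O\big(\ln(f_1/\varepsilon)+\tau H(\varepsilon)\big).$$

**Proof.** Let $R_k=D_k/G_k\ge1$. By (8) and (15),

$$\frac{\|z_k\|}{G_{k+1}}=O(\gamma_kR_k),\qquad \frac{|m_k|D_k}{G_{k+1}}=\tau R_k\,\frac{\ell_k}{G_k}\,\frac{|g_{k+1}^Tu_k|}{G_{k+1}} .$$

The last quotient is $O(\gamma_k)$. Indeed, it is at most $2\gamma_k$ when $\|y_k\|\le G_k/2$. Otherwise $\gamma_k$ is bounded below by (15), and the quotient is at most $1$. Moreover, $\ell_k/G_k\asymp\gamma_kf_k^{2/q-1}$ and $1\le P_k=\gamma_kR_k$. Therefore, for a constant $C$,

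$$R_{k+1}\le C\big(\gamma_k+\tau\gamma_k^2f_k^{2/q-1}\big)R_k. \tag{16}$$

Suppose $f_{M+1}>\varepsilon$. Since $R_1=1\le R_{M+1}$, the first $M$ factors in (16) have product at least $1$, and hence sum at least $M$. Using $C\gamma_k\le\frac12+\frac12C^2\gamma_k^2$ and (15), we obtain

$$M=O\Big(\sum_{k=1}^M(f_k-f_{k+1})\big(f_k^{-1}+\tau f_k^{2/q-2}\big)\Big).$$

The function $v^{-1}+\tau v^{2/q-2}$ is decreasing, so the sum is at most its integral over $[\varepsilon,f_1]$. ■

### 3.2 Expansion of a short step

For the rest of Section 3, the steps satisfy (10) and $\tau$ is large. Put

$$A_k=\nabla^2f(x_k),\qquad a_k=u_k^TA_ku_k\asymp\|x_k\|^{q-2},\qquad T_k=\frac{\rho(1-\rho)\tau}{a_k}.$$

Since $\Omega$ is bounded, $T_k^{-1}=O(\tau^{-1})$.

**Lemma 3.2.** *If $\gamma_k$ is below a suitable constant, then $G_{k+1}=G_k(1+O(\gamma_k))$, $\|A_{k+1}-A_k\|=O(\gamma_ka_k)$, and*

$$\ell_k=\frac{(1-\rho)c_k}{a_k}(1+O(\gamma_k)),\qquad m_k=T_k\gamma_k^2(1+O(\gamma_k)), \tag{17}$$

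$$\beta_k=\frac{(1-\rho)c_k\,g_k^TA_ku_k}{a_kG_k^2}+O(\gamma_k^2), \tag{18}$$

$$f_k-f_{k+1}=\frac{1+\rho}{2\rho\tau}\,m_kG_k^2\,(1+O(\gamma_k)). \tag{19}$$

**Proof.** The estimate for $G_{k+1}$ follows from (15). By (13) and (15), the Hessian on $[x_k,x_{k+1}]$ equals $A_k+O(\gamma_ka_k)$. Hence $y_k=\ell_kA_ku_k+O(\gamma_k\ell_ka_k)$.

The identity $y_k^Tu_k=(1-\rho)c_k$ gives the formula for $\ell_k$, and (11) gives the formula for $m_k$. Equation (18) follows from $\beta_k=(g_k^Ty_k+\|y_k\|^2)/G_k^2$. Finally,

$$f_k-f_{k+1}=\ell_kc_k-\tfrac12\ell_k^2a_k(1+O(\gamma_k))=\tfrac{1+\rho}2\,\ell_kc_k(1+O(\gamma_k)),$$

which is (19) by (11). ■

### 3.3 The iterations on the first search line

**Assumption 2.** The line $\mathcal L=x_1+\mathbb Ru_1$ does not contain the minimizer.

For $f=(x^TAx)^{q/2}$, this says that $x_1$ is not an eigenvector of $A$.

Let $\bar x$ minimize $f$ on $\mathcal L$, and put $\bar g=\nabla f(\bar x)\ne0$ and $\bar A=\nabla^2f(\bar x)$. Define

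$$h=\bar g^T\bar Au_1,\qquad b=\frac{\rho(1-\rho)G_1^2}{(u_1^T\bar Au_1)\|\bar g\|^2},\qquad\varphi(w)=\frac{w(1+hw)}{\rho}.$$

We use Poincaré's theorem [13, §8]. For a real polynomial $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1/\rho>1$, there is an entire function $F$, real on the real axis, such that

$$F(0)=0,\qquad F'(0)=1,\qquad F(z/\rho)=\varphi(F(z)).$$

Consequently, the set

$$Z=\{0,1\}\cup\{\xi\in[0,1]:F(b\rho^{\xi-2}/G_1)=0\}$$

is finite. If $h\ge0$, then $F>0$ on $(0,\infty)$ and $Z=\{0,1\}$.

Define an integer $N$ and a number $\xi\in[0,1)$ by

$$b\tau=\rho^{-(N+\xi)}.$$

For $0<\eta<\frac12$, call $\tau$ **$\eta$-regular** if $\operatorname{dist}(\xi,Z)\ge\eta$. This condition is periodic in $\ln\tau$, and it excludes at most the fraction $2\eta|Z|$ of each period.

**Lemma 3.3.** *Let Assumptions 1 and 2 hold. As $\tau\to\infty$ through $\eta$-regular values,*

$$x_{N+2}\to\bar x,\qquad\min_\pm\|u_{N+2}\mp u_1\|\to0,\qquad P_{N+2}\to1,\qquad\gamma_{N+2}\asymp\tau^{-\xi}.$$

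*If $h\ge0$, then $u_{N+2}\to u_1$.*

**Proof.** Let $2r_0=\operatorname{dist}(0,\mathcal L)>0$. Whenever $\|x_k\|\ge r_0$, we have

$$G_k\asymp1,\qquad\ell_k\asymp\gamma_k\asymp c_k,\qquad m_k\asymp\tau c_k^2,\qquad\beta_k=O(c_k).$$

For such $k$, equation (12) gives

$$d_{k+1}=m_kD_k\Big[\Big(1+\frac{\beta_k}{m_k}\Big)u_k+O\Big(\frac1\tau+\frac1{\tau c_kp_k}\Big)\Big],\qquad\frac{\beta_k}{m_k}=O\Big(\frac1{\tau c_k}\Big). \tag{20}$$

*Step 1: the direction is almost frozen.* We claim that there are a constant $K$ and an integer $J\ge1$ such that, for large $\tau$,

$$\|u_{k+1}-u_k\|\le K/\tau\qquad(1\le k\le N+1-J). \tag{21}$$

Assume (21) for all indices below $k$, and let $j\le k$. Then $\|u_j-u_1\|\le KN/\tau$. The steps are bounded, so $x_j$ is within $O(KN^2/\tau)$ of $\mathcal L$. As $N=O(\ln\tau)$, this gives $\|x_j\|\ge r_0$.

The identity $c_{j+1}=\rho c_j-g_{j+1}^T(u_{j+1}-u_j)$, together with $c_1=G_1$, yields

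$$c_j=\rho^{j-1}G_1+O(K/\tau). \tag{22}$$

Since $\tau\rho^{j-1}\ge\rho^{-J}/b$, we can take $J$ so large, in terms of $K$, that $c_j$ is within a factor $2$ of $\rho^{j-1}G_1$. Then $\rho m_j\ge\kappa\tau\rho^{2j}$, where $\kappa>0$ is independent of $K$ and $J$. By (11), $p_{j+1}\ge\rho m_jp_j$, and so

$$c_kp_k\ge\tfrac12G_1^3\,(\kappa\tau\rho^{k+1})^{k-1}.$$

Enlarge $J$ so that $\kappa\tau\rho^{k+1}\ge1$ and $|\beta_k/m_k|\le\frac12$ throughout the range of (21). Now (20) gives $\|u_{k+1}-u_k\|\le K'/\tau$, with $K'$ independent of $K$ and $J$. Choosing $K=K'$ first, and $J$ afterwards, closes the induction.

*Step 2: the size of $p_k$.* Let $k\le N+1-J$. Write $x_k-\bar x$ as a multiple of $u_1$ plus an orthogonal vector of norm $O(N^2/\tau)$. By (13) and $\bar x\ne0$,

$$\|x_k-\bar x\|^2=O\big((g_k-\bar g)^T(x_k-\bar x)\big).$$

The gradient is Lipschitz on $\Omega$, and $\bar g^Tu_1=0$. It follows that

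$$\|x_k-\bar x\|=O(|g_k^Tu_1|+N^2/\tau)=O(\rho^k+N^2/\tau).$$

Combining this with (17) and (22), we find

$$m_k=b\tau\rho^{2k-2}\exp\big(O(\rho^k+\rho^{N-k}+N^2/\tau)\big).$$

For indices at which the error term is not small, this is simply the estimate $m_k\asymp\tau\rho^{2k}$.

The error terms have a bounded sum. Hence, for $0\le k\le N-J$,

$$\Pi_k:=\prod_{j=1}^k\rho m_j\asymp(b\tau\rho^k)^k=\rho^{-k(N+\xi-k)}.$$

Solving (11) gives $p_{k+1}=\Pi_k\sum_{j=0}^kG_{j+1}^2/\Pi_j$. The sum is at least $G_1^2$, and it is bounded above because $j(N-j)\ge\min(j,N-j)$. Thus $p_{k+1}\asymp\Pi_k$. In particular,

$$p_{N+1-i}\asymp\tau^{i+\xi}\qquad\text{for each fixed }i\ge J, \tag{23}$$

with constants depending on $i$.

*Step 3: the last $J+1$ steps.* It suffices to prove the lemma along a subsequence of an arbitrary sequence of $\eta$-regular values $\tau\to\infty$. We may assume $\xi\to\xi_0\notin Z$. Put $\chi_k=\operatorname{sign}(u_k^Tu_1)$ and $w_k=\chi_k/(\tau\rho c_k)$. For fixed $i\ge0$ and $k=N+1-i$, consider the statement

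$$(\mathrm S_i):\qquad x_k\to\bar x,\quad\chi_ku_k\to u_1,\quad p_k\asymp\tau^{i+\xi},\quad w_k\to W_i\in\mathbb R\setminus\{0\}.$$

By Steps 1 and 2 and a diagonal choice of subsequence, $(\mathrm S_i)$ holds for every $i\ge J$. By (22),

$$W_i=(b/G_1)\rho^{i+\xi_0-1}(1+O(\rho^i)). \tag{24}$$

Suppose that $(\mathrm S_i)$ holds and $1+hW_i\ne0$. Then $c_k\asymp m_k\asymp1/\tau$, and (17) and (18) give $\beta_k/m_k\to hW_i$. The error in (20) is $O(\tau^{-1}+\tau^{-i-\xi})=o(1)$. Therefore $x_{k+1}\to\bar x$ and

$$D_{k+1}=m_kD_k\big(|1+hW_i|+o(1)\big),\qquad u_{k+1}=\operatorname{sign}(1+hW_i)\,u_k+o(1). \tag{25}$$

If $i\ge1$, then $m_kp_k\asymp\tau^{i+\xi-1}\to\infty$, so $p_{k+1}\sim\rho m_kp_k$. Consequently,

$$c_{k+1}=\frac{p_{k+1}}{D_{k+1}}\sim\frac{\rho c_k}{|1+hW_i|}.$$

This proves $(\mathrm S_{i-1})$ with $W_{i-1}=\varphi(W_i)$.

In particular, $W_{i-1}=\varphi(W_i)$ for all $i>J$. Since $F$ is invertible near $0$, we can write $W_i=F(\zeta_i)$ for large $i$, with $\zeta_i\to0$. The functional equation gives $\zeta_{i-1}=\zeta_i/\rho$. Then (24) and $F'(0)=1$ identify

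$$W_i=F(b\rho^{i+\xi_0-1}/G_1). \tag{26}$$

By the functional equation, (26) persists as $i$ decreases. The condition $\xi_0\notin Z$ says that the right side of (26) is nonzero at $i=-1$. As $\varphi(0)=0$, it follows that $W_i(1+hW_i)\ne0$ for all $i\ge0$. The induction therefore reaches $(\mathrm S_0)$, and (25) holds for $k=N+1$.

At this index, $m_kp_k\asymp\tau^{\xi-1}\to0$, so $P_{N+2}\to1$. Also, $D_{N+2}\asymp m_kp_k/c_k\asymp\tau^\xi$, which gives $\gamma_{N+2}\asymp\tau^{-\xi}$. If $h\ge0$, every $W_i$ is positive, and no sign change occurs in (25). ■

### 3.4 Capture in the jammed state

From now on, two scalar variables govern the iteration. Define

$$X_k=\ln\big(\sqrt{T_k}\,\gamma_k\big),\qquad Y_k=\ln P_k,\qquad e_k=\gamma_k+\frac1{T_k\gamma_k}=O\big(\tau^{-1/2}e^{|X_k|}\big).$$

By (11), $Y_k>0$ for $k\ge2$. For $Y>0$, put

$$\psi(Y)=\ln\frac{1-e^{-Y}}\rho,\qquad Y_*=-\ln(1-\rho),\qquad\Psi(Y)=\int_{Y_*}^Y\psi(v)\,dv .$$

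The derivative $\psi'(Y)=1/(e^Y-1)$ is positive and decreasing. Moreover, $\psi(Y_*)=0$ and $\psi(\infty)=\ln(1/\rho)$. The function $\Psi$ is nonnegative and is bounded near $0$. Up to an additive constant, it equals $Y\ln(1/\rho)+\operatorname{Li}_2(e^{-Y})$, where $\operatorname{Li}_2$ is the dilogarithm.

**Lemma 3.4.** *Let $k\ge2$, and suppose that $e_k$ is below a suitable constant. Then $\|u_{k+1}-u_k\|+\ell_k=O(e_k)$ and*

$$Y_{k+1}=\ln\big(1+\rho e^{2X_k+Y_k}\big)+O(e_k), \tag{27}$$

$$X_{k+1}+X_k=Y_{k+1}-Y_k+O(e_k), \tag{28}$$

$$X_{k+1}-X_k=-\psi(Y_{k+1})+O(e_k). \tag{29}$$

*Furthermore, $V_k=X_k^2+\Psi(Y_k)$ satisfies*

$$V_{k+1}=V_k-B_k+O\big(e_k(1+|X_k|)\big),\qquad B_k=\int_{Y_{k+1}}^{Y_k}(Y_k-v)\psi'(v)\,dv\ge0. \tag{30}$$

**Proof.** In (12) we have $\beta_k=O(\gamma_k)$, $G_{k+1}=O(\gamma_kD_k)$ and $P_k\|y_k\|=O(\gamma_k^2D_k)$. Since $\gamma_k/m_k=O(e_k)$, this gives

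$$d_{k+1}=m_kD_k\,(u_k+O(e_k)).$$

Together with (15), this proves the first assertion. By Lemma 3.2, the ratios $G_{k+1}/G_k$, $T_{k+1}/T_k$ and $m_k/e^{2X_k}$ are all $1+O(e_k)$.

Now $D_k/G_k=\sqrt{T_k}\,e^{Y_k-X_k}$. Hence $Y_{k+1}-X_{k+1}=Y_k+X_k+O(e_k)$, which is (28). Equation (11) gives

$$P_{k+1}-1=\rho e^{2X_k+Y_k}(1+O(e_k)).$$

This proves (27). It also gives $\psi(Y_{k+1})=2X_k+Y_k-Y_{k+1}+O(e_k)$, which is (29) by (28).

From (27) and (28), $e^{X_{k+1}}\asymp e^{X_k}+e^{-X_k-Y_k}$, so $|X_{k+1}|\le|X_k|+O(1)$. Multiplying (28) by (29) therefore yields

$$X_{k+1}^2-X_k^2=-\psi(Y_{k+1})(Y_{k+1}-Y_k)+O\big(e_k(1+|X_k|)\big).$$

Taylor's formula for $\Psi$ at $Y_{k+1}$ reads

$$\Psi(Y_k)=\Psi(Y_{k+1})+\psi(Y_{k+1})(Y_k-Y_{k+1})+B_k.$$

The last two equations give (30). ■

**Lemma 3.5.** *Let Assumptions 1 and 2 hold, and put $k_0=\lceil(\ln\tau)^5\rceil$. As $\tau\to\infty$ through $\eta$-regular values,*

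$$\|x_{k_0}-x_{N+2}\|+\|u_{k_0}-u_{N+2}\|\to0,\qquad\sup_{k\ge k_0}\big(|X_k|+|Y_k-Y_*|\big)=O(\tau^{-1/2}).$$

*Also, $e_k=O(\tau^{-\eta/2})$ for all $k\ge N+2$.*

**Proof.** Put $\Lambda=\ln\tau$. By Lemma 3.3, $X_{N+2}=(\frac12-\xi)\Lambda+O(1)$ and $\Psi(Y_{N+2})=O(1)$. Hence

$$\sqrt{V_{N+2}}\le(\tfrac12-\eta)\Lambda+O(1).$$

As long as $\sqrt{V_k}\le(\frac12-\frac\eta2)\Lambda$, we have $e_k=O(\tau^{-\eta/2})$, and the error in (30) is $O(\Lambda\tau^{-\eta/2})$. By induction, this bound on $V_k$ holds for $N+2\le k\le N+2+\Lambda^4$. Summing (30) shows that $\sum B_k\le\Lambda^2$ over that range.

Divide the range into blocks of $\lfloor\Lambda^{3/2}\rfloor$ consecutive indices. In one of these blocks, $\sum B_k=O(\Lambda^{-1/2})$. Fix $\hat Y$ with $\psi(\hat Y)=\frac12\ln(1/\rho)$. The block contains an index $j$, other than its last two, with $Y_j\le\hat Y$. Otherwise, (29) would make $X_k$ decrease by at least $\frac14\ln(1/\rho)$ at every step in this part of the block, contradicting $|X_k|\le\Lambda$.

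If $Y_k\le\hat Y+1$, the integral in (30) satisfies

$$B_k\ge\tfrac12\psi'(\hat Y+2)\min\{1,|Y_{k+1}-Y_k|\}^2 .$$

Applying this with $k=j$, and then with $k=j+1$, gives $Y_{j+1}-Y_j=o(1)$ and $Y_{j+2}-Y_{j+1}=o(1)$. By (28),

$$X_{j+1}+X_j=o(1),\qquad X_{j+2}+X_{j+1}=o(1).$$

Thus $X_{j+2}-X_j=o(1)$, and (29) gives $\psi(Y_{j+1})+\psi(Y_{j+2})=o(1)$. Since $\psi$ is strictly increasing, we conclude that $Y_{j+1}\to Y_*$. Then (29) gives $X_{j+1}-X_j=o(1)$, so $X_{j+1}\to0$.

Without their error terms, (27) and (28) define a smooth planar map with fixed point $(0,Y_*)$. Its Jacobian there is

$$\begin{pmatrix}2\rho-1&\rho-1\\2\rho&\rho\end{pmatrix},$$

with determinant $\rho$ and trace $3\rho-1$. Since $0<\rho<1$ and $|3\rho-1|<1+\rho$, both eigenvalues lie in the open unit disc. In a suitable norm, the map therefore reduces the distance to the fixed point by a fixed factor on a small ball $U$ around it.

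On $U$ we have $e_k=O(\tau^{-1/2})$. For large $\tau$, the point $(X_k,Y_k)$ thus stays in $U$ for all $k\ge j+1$. After $O(\Lambda)$ further steps, it remains within $O(\tau^{-1/2})$ of $(0,Y_*)$. This happens before $k_0$.

Finally, between the indices $N+2$ and $k_0$, the total change of $x_k$ and $u_k$ is $O(\Lambda^5\tau^{-\eta/2})=o(1)$. ■

### 3.5 The limiting motion

Let $\Gamma:\mathbb R\to\mathbb R^n$ be the unit-speed geodesic of the level surface $\{f=f(\bar x)\}$ with $\Gamma(0)=\bar x$ and $\Gamma'(0)=u_1$. Let $\Gamma_\tau$ be the polygon $x_{k_0},x_{k_0+1},\dots$, parametrized by arc length.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Fix $\rho\in(0,1)$ and $\eta\in(0,\frac12)$, run Algorithm 1 with the line search (10), and put $k_0=\lceil(\ln\tau)^5\rceil$. As $\tau\to\infty$ through $\eta$-regular values, the following hold.*

*(i) We have $x_{k_0}\to\bar x$.*

*(ii) Uniformly for all $k\ge k_0$, we have $m_k=1+O(\tau^{-1/2})$ and*

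$$\gamma_k=\sqrt{\frac{a_k}{\rho(1-\rho)\tau}}\,\big(1+O(\tau^{-1/2})\big),\qquad f_k-f_{k+1}=\frac{1+\rho}{2\rho\tau}\,\|g_k\|^2\big(1+O(\tau^{-1/2})\big). \tag{31}$$

*(iii) For every $S>0$,*

$$\min_\pm\ \max_{0\le s\le S}\|\Gamma_\tau(s)-\Gamma(\pm s)\|\to0 .$$

*If $h\ge0$, the sign is $+$.*

**Proof.** Parts (i) and (ii) follow from Lemmas 3.2, 3.3 and 3.5.

For (iii), consider indices $k\ge k_0$ for which $x_k$ is in a fixed small neighbourhood of the level surface. There $\ell_k\asymp\gamma_k\asymp\tau^{-1/2}$, and

$$m_k+\beta_k=1+O(\tau^{-1/2}),\qquad P_k^{-1}=1-\rho+O(\tau^{-1/2}).$$

Using (12), $D_k=P_kG_k/\gamma_k$ and (17), we obtain

$$\frac{d_{k+1}}{(m_k+\beta_k)D_k}=u_k-(1-\rho)\gamma_k\frac{g_k}{G_k}+O(\tau^{-1})=u_k-\ell_k\frac{a_k}{G_k^2}\,g_k+O(\ell_k^2).$$

Since $g_k^Tu_k=O(\ell_k)$, this vector has norm $1+O(\ell_k^2)$. Hence

$$x_{k+1}=x_k+\ell_ku_k,\qquad u_{k+1}=u_k-\ell_k\frac{a_k}{G_k^2}\,g_k+O(\ell_k^2).$$

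This is Euler's scheme, with local error $O(\ell_k^2)$, for the system

$$x'=u,\qquad u'=-\frac{u^T\nabla^2f(x)u}{\|\nabla f(x)\|^2}\,\nabla f(x). \tag{32}$$

The quantity $\nabla f(x)^Tu$ is conserved by (32). When it is zero, $f(x)$ and $\|u\|$ are constant, and the acceleration is normal to the level surface. The solution starting from $(\bar x,\pm u_1)$ is therefore $s\mapsto\Gamma(\pm s)$.

The level surface is compact, and the right side of (32) is $C^1$ near it. By Lemmas 3.3 and 3.5, $(x_{k_0},u_{k_0})$ is within $o(1)$ of $(\bar x,\pm u_1)$. The discrete Gronwall inequality now bounds the error up to arc length $S$ by $o(1)$. This also keeps the polygon inside the chosen neighbourhood. ■

## 4. Iteration counts and discussion

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2, for all sufficiently large $\eta$-regular $\tau$ and all $0<\varepsilon\le f(\bar x)/4$,*

$$\mathrm{ITER}(\varepsilon)\asymp\tau H(\varepsilon).$$

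*If $q>2$, then for all $k\ge k_0$,*

$$f_k\asymp\Big(1+\frac{k-k_0}\tau\Big)^{-q/(q-2)}. \tag{33}$$

**Proof.** By (14) and (31), $f_k-f_{k+1}\asymp f_k^{2-2/q}/\tau$ for $k\ge k_0$. For large $\tau$, this implies $f_{k+1}\ge f_k/2$. The integral of $v^{2/q-2}$ over $[f_{k+1},f_k]$ therefore has order $1/\tau$. Summing gives

$$\int_{f_k}^{f_{k_0}}v^{2/q-2}\,dv\asymp\frac{k-k_0}\tau .$$

Since $f_{k_0}\to f(\bar x)>0$ and $k_0=o(\tau)$, both assertions follow. ■

Table 1 compares the bounds. Under Assumptions 1 and 2, the worst order allowed by the SWP conditions is attained on each individual problem, by a line search whose relative error can be fixed as small as desired.

**Table 1:** Order of $\mathrm{ITER}(\varepsilon)$ for small $\varepsilon$ under Assumption 1

| Direction and steps | $q=2$ | $q>2$ |
|---|---|---|
| Three-term (6), any SWP steps | $O(\ln\frac1\varepsilon)$ | $O(\ln\frac1\varepsilon)$ |
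| Four-term (7), any SWP steps | $O(\tau\ln\frac1\varepsilon)$ | $O(\tau\varepsilon^{-(q-2)/q})$ |
| Four-term (7), steps (10), Assumption 2, large regular $\tau$ | $\asymp\tau\ln\frac1\varepsilon$ | $\asymp\tau\varepsilon^{-(q-2)/q}$ |

**Remark 4.1 (why the restart fails).** In the jammed state, $\beta_k=O(\tau^{-1/2})$, as Powell's argument predicts. However, the Dai–Liao multiplier $m_k$ settles near $1$ and preserves the old direction. Since $-g_k^Td_k\approx\|g_k\|^2/(1-\rho)$, a sufficient descent test does not detect the jam.

**Remark 4.2 (truncation).** The convergence analysis in [7] replaces the coefficient of $d_k$ in (7) by its positive part. That coefficient equals

$$m_k\Big(\frac t{t+1}+\frac{\beta_k}{m_k}\Big).$$

Suppose $h\ge0$. The ratio $\beta_k/m_k$ is $O(\rho^{N-k})$ in the range of (21). At each of the last steps of Lemma 3.3 it tends to $hW_i\ge0$, and for $k\ge N+2$ it is $O(e_k)$. Hence $\inf_k\beta_k/m_k\ge-o(1)$. The truncation is then never active for large regular $\tau$, and our results apply to the truncated method too.

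The condition holds for every $f=(x^TAx)^{q/2}$. There $u_1^TA\bar x=0$, so $h$ is a positive multiple of $(A\bar x)^TAu_1$. As $Ax_1$ is parallel to $u_1$, this number equals $\|A\bar x\|^2/\|\bar x-x_1\|>0$.

**Remark 4.3 (a remedy).** Replace $\tau$ in (8) by weights satisfying $0\le\tau_k\le C\,s_k^Ty_k/\|s_k\|^2$, with $C$ fixed. Equation (9) still gives sufficient descent. The proof of Lemma 3.1 shows that $\tau_kf_k^{2/q-1}=O(1)$. The proof of Theorem 3.1 then gives $\mathrm{ITER}(\varepsilon)=O(\ln(f_1/\varepsilon))$ for every $q\ge2$.

## 5. Application to degenerate minimizers with fixed t

The weight $\tau$ has the units of curvature. By (8), multiplying $f$ by $r>0$ has the same effect on the iterates as replacing $\tau$ by $\tau/r$. Theorem 3.2 therefore also describes a fixed $t$ on an objective measured in small units.

Near a degenerate minimizer, the curvature becomes small without any rescaling. On such problems, adaptive long steps can improve the sublinear rate of constant-step gradient descent to a nearly linear one [14]. The following result shows that the fourth term can cancel the corresponding benefit of the line search.

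A set $E\subset(0,1]$ has *logarithmic density one* if

$$\frac1{\ln(1/r)}\int_{E\cap[r,1]}\frac{ds}s\to1\qquad(r\to0).$$

**Corollary 5.1.** *Let $f$ be positively homogeneous of degree $q>2$, and let Assumptions 1 and 2 hold for a starting point $v$. Fix any $t>0$ and any $\rho\in(0,1)$. There is a set $E$ of logarithmic density one such that, for $r\in E$, the four-term method (7) with line search (10) and $x_1=rv$ satisfies*

$$f(x_k)\asymp k^{-q/(q-2)}\qquad(k\to\infty),$$

*with constants depending also on $r$ and $t$. If $q\ge4$, the iterates converge along a path of infinite length. The three-term method (6), with the same starting point and line search, converges R-linearly.*

**Proof.** By homogeneity and (8), the iterates are $r$ times those obtained from $v$ with weight $(t+1)r^{2-q}$. Let $E$ be the set of $r$ for which, for some integer $j\ge3$, this weight is $(1/j)$-regular and large enough for Theorem 4.1 with $\eta=1/j$. For every $j$, the lower logarithmic density of $E$ is at least $1-2|Z|/j$. Thus $E$ has logarithmic density one, and the rate follows from (33).

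By (15) and (31), for fixed $r\in E$,

$$\ell_k\asymp\|x_k\|^{q/2}\asymp k^{-q/(2q-4)}.$$

This sequence is not summable when $q\ge4$. The last assertion is Theorem 3.1 with $\tau=0$. ■

For example, take $f(x)=(x^TAx)^2$ with $A=\operatorname{diag}(1,2)$, any $v$ off the coordinate axes, and $\rho=0.1$. For every $t>0$, the four-term method has $f(x_k)\asymp k^{-2}$ from a set of starting points of logarithmic density one on the ray through $v$. Removing the Dai–Liao term restores linear convergence from every starting point.

## 6. Conclusion

Under Assumptions 1 and 2 and the relaxed line search (10), we have shown the following for the four-term direction (7).

1. For large regular $\tau$, the method enters a jammed state within $\lceil(\ln\tau)^5\rceil$ iterations and never leaves it.
2. In the limit, its path is the geodesic of the level surface tangent to the first search line, and its decrease per iteration is given by (31).
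3. The resulting iteration count has the worst order in $\tau$ and $\varepsilon$ that SWP steps allow.
4. At homogeneous degenerate minimizers, every fixed $t$ gives sublinear convergence from most nearby starting points, in the sense of Corollary 5.1.

The lower bounds concern a constant positive slope ratio. We have not treated line searches whose ratio varies from step to step, and we have not determined what happens when $\xi$ approaches the exceptional set $Z$.
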